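# A Logarithmic Law for Multiscale Trimming under Random Shifts of the Grid

Claude

*Autonomous unpublished manuscript*

**Summary.** On one dyadic grid, the Multiscale Strip Construction (MSC) rejects at most a fraction $\alpha$ of the data. We ask how many points are rejected by at least one of $n$ independently and uniformly shifted grids. When the optional stopping condition on local residuals is imposed at relative level $\delta$, the expected fraction is $O(\alpha+\delta^2(1+\log n))$ for every data set. The constant depends only on the threshold $\lambda_0$ for the local design variance. For equispaced designs and small $\delta$ and $\lambda_0$, the worst case over the central half of the design has exact order $\min\{1,\alpha+\min(\alpha,\delta^2)\log n\}$. Without the residual condition, and for small $\alpha$ and $\lambda_0$, the union bound is sharp in order and the bias bound stated in the literature for the shift-averaged curve is false. With it, we prove a bias bound that is uniform in $n$, for data lying in the initial cylinder.

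**Keywords:** Robust regression, Random dyadic grids, Stopping times, Cycle spinning

## 1. Introduction

The MSC (Lerman et al., 2007; Lerman, McQuown and Mishra, n.d., hereafter LMM) fits a curve by least squares in nested cylinders over dyadic intervals. It adds up the fractions of points lost along each chain of intervals and stops when the sum exceeds a budget $\alpha$. A single run therefore rejects at most $\alpha N$ of $N$ points, whatever the data. Since the position of the grid is arbitrary, the method is repeated on shifted grids and the results are averaged, as in the cycle spinning of Coifman and Donoho (1995).

Each grid has its own budget. Do different grids spend their budgets on the same points? The answer determines how reproducible the trimming is. It also matters for the averaged curve, because one grid that has lost track of a point can pull the average away from it. Theorem 3.1 of LMM bounds the empirical bias of this curve outside $\alpha N$ points. Its proof treats one grid and appeals to averaging for the general case, although the exceptional set depends on the grid.

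The best earlier estimates that we know of ignore the structure of the algorithm. The union bound gives $n\alpha N$ points for $n$ grids. The voting inequality for dependent sets shows that at most $\alpha N/t$ points are rejected by a proportion $t$ or more of the grids; see Gasparin and Ramdas (2024, Theorem 2.4), and Rüger (1978) for the dual statement on $p$-values. For general families of sets these bounds cannot be improved.

We show that the MSC can do exponentially better. The factors $n$ and $1/t$ are replaced by their logarithms, with no dependence on the sample size, the dimension or the number of scales (Theorem 3.1). What makes this possible is an optional stopping condition on the local residuals, which LMM introduced to study smoothness. The logarithm cannot be removed (Theorem 3.3). Neither can the residual condition: without it, two concentric helices attain the order of the union bound and contradict the bias bound of LMM (Theorem 3.4). With it, a corrected bias bound holds (Theorem 3.2).

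Our proof borrows several ideas from harmonic analysis. Passing from dyadic to grid-free estimates by random translation goes back to Garnett and Jones (1982); see also Pipher et al. (2011). Nazarov et al. (2003) used random grids for measures that are not doubling. Exponential estimates for sums over scales are familiar from Bishop and Jones (1994). The additional difficulties here are that every grid fits its own lines, and so has its own notion of an outlier, and that the design is arbitrary.

Section 2 recalls the algorithm, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the appendices.

## 2. Description of the Shifted MSC

The data $E$ consist of $N$ points $z=(x,\mathbf y)\in[0,1)\times\mathbb R^D$, counted with multiplicity. The parameters are $\alpha\in(0,1)$ (the $\alpha_0$ of LMM), $c_0>0$, $\lambda_0\in(0,1/4]$, $\delta_0\in(0,\infty]$, and positive integers $n_0$ and $l_0$. We put
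$$\delta=\delta_0/c_0 .$$
For $I\subseteq\mathbb R$, let $\mathrm{Str}(I)$ be the set of data points with $x\in I$, and let $\mu(I)=|\mathrm{Str}(I)|$.

### 2.1. Grids, regions and lines

As in Appendix E of LMM, a shift $\gamma\in[0,1)$ has the root interval $[-\gamma,2-\gamma)$, to which we assign level $-1$. The intervals of level $k\ge0$ have length $\ell_k=2^{-k}$ and endpoints in $-\gamma+\ell_k\mathbb Z$. The one containing $x$ is $Q_k^\gamma(x)$. An interval $Q$ has length $\ell(Q)$, parent $P_Q$ and children $Q_L,Q_R$. It is always understood to come with its shift.

For the root, $R(Q)=\mathrm{Cyl}(Q)=E$. Below the root,
$$R(Q)=\mathrm{Str}(Q)\cap \mathrm{Cyl}(P_Q),\qquad \mathrm{Cyl}(Q)=\{z\in R(Q):\|\mathbf y-\mathbf L_Q(x)\|\le c_0\ell(Q)\}.$$
Here $\mathbf L_Q$ is the least squares line of $R(Q)$, chosen by a fixed rule if it is not unique. Let $\sigma_{\mathbf Y|X}(Q)$ be its root mean square residual on $R(Q)$, and let $\sigma_X^2(Q)$ be the variance of the abscissae of $R(Q)$. Finally,
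$$\mathrm{Out}(Q)=\mathrm{Cyl}(Q)\setminus(\mathrm{Cyl}(Q_L)\cup\mathrm{Cyl}(Q_R)),\qquad f_Q=\frac{|\mathrm{Out}(Q)|}{\mu(Q)},\qquad F_Q=\sum_{Q'\supseteq Q}f_{Q'} .$$

### 2.2. Stopping-time criteria and output

The algorithm stops at $Q$ if $Q$ has level $l_0$, if $|\mathrm{Cyl}(Q)|<n_0$, or if one of the following holds:
$$F_Q>\alpha,\tag{1}$$
$$\sigma_X^2(Q)<\lambda_0\ell(Q)^2,\tag{2}$$
$$\sigma_{\mathbf Y|X}(Q)>\delta_0\ell(Q).\tag{3}$$
Condition (3) is the optional condition (12) of LMM. Taking $\delta=\infty$ omits it.

A dyadic subinterval of the root is *active* if the algorithm stops neither there nor at an ancestor. Let $s_\gamma(x)$ be the length of the stopping interval $Q$ containing $x$. On $Q$, the estimator $\widetilde{\mathbf C}_\gamma$ equals $\mathbf L_Q$ or $\mathbf L_{P_Q}$, the root being its own parent. We need only that the parent's line is used whenever (2) holds. For shifts $\gamma_1,\dots,\gamma_n$, put
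$$\overline{\mathbf C}=\frac1n\sum_{i=1}^n\widetilde{\mathbf C}_{\gamma_i},\qquad \bar s=\frac1n\sum_{i=1}^n s_{\gamma_i}.$$

### 2.3. Rejected points

The set *rejected* by $\gamma$ is
$$\mathrm{Rej}_\gamma=\bigcup_{Q\text{ active}}\mathrm{Str}(Q)\setminus\mathrm{Cyl}(Q).$$
These are the points missing from the samples $R(Q)$ of the stopping intervals. (The later ranking of points by $p$-values in LMM plays no role here.) The argument of Appendix C.1 of LMM gives
$$|\mathrm{Rej}_\gamma|\le\sum_{Q\text{ active}}|\mathrm{Out}(Q)|=\sum_{z\in E}\ \sum_{Q\ni x\text{ active}}f_Q\le\alpha N.\tag{4}$$

We will control a larger set. Let $X_\gamma$ consist of the points $z$ for which there are a level $k$ and a shift $\gamma'\in[0,1)$ such that $Q_k^\gamma(x)$ and $Q_k^{\gamma'}(x)$ are both active and $z\notin\mathrm{Cyl}(Q_k^{\gamma'}(x))$. Thus $X_\gamma$ contains every point that *some* shift rejects at a scale where $\gamma$ is still running. In particular, $\mathrm{Rej}_\gamma\subseteq X_\gamma$.

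## 3. Properties of the Shifted MSC

Unless stated otherwise, the data are fixed and $\gamma_1,\dots,\gamma_n$ are independent and uniform on $[0,1)$. The design is *equispaced* if the abscissae are $j/N$, $0\le j<N$. We write $E_{\rm mid}=\mathrm{Str}([1/4,3/4])$.

### The number of rejected points

**THEOREM 3.1.** *There are constants $C,\delta_*>0$, depending only on $\lambda_0$, with the following property. Consider either of these cases:*

*(a) the data are arbitrary, $E'=E$ and $\eta=\delta^2$;*

*(b) the design is equispaced, $\delta\le\delta_*$, $E'=E_{\rm mid}$ and $\eta=\min(\alpha,\delta^2)$.*

*Then*
$$\mathbb E\,\Big|E'\cap\bigcup_{i=1}^nX_{\gamma_i}\Big|\le C\big(\alpha+\eta(1+\log n)\big)N.\tag{5}$$
*In particular, the same bound holds for the sets $\mathrm{Rej}_{\gamma_i}$.*

Let $p(z)$ be the probability that a uniform shift rejects $z$. Taking $n=\lceil1/t\rceil$ in (5) gives
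$$|\{z\in E':p(z)\ge t\}|\le C'\big(\alpha+\eta\log(e/t)\big)N,\qquad 0<t\le1 .$$
In case (b), or for any data when $\delta^2\le\alpha$, the voting bound $\alpha N/t$ thus improves to $O(\alpha N\log(e/t))$. If $\delta^2\le\alpha/(1+\log n)$, then on any data set all $n$ grids together reject $O(\alpha N)$ points in expectation.

The proof, in Appendix A, rests on the following mechanism. Points that some shift rejects near $x$ force a fixed proportion of *all* shifts to stop, or to spend part of their budget, near $x$. At well separated scales this happens independently. The chance of reaching a fine scale therefore decays exponentially in the accumulated density of such points.

### Empirical bias of the averaged curve

The following consequence is proved in Appendix B. Its hypothesis on the data says that the root cylinder has radius $c_0\ell(Q)$, as all the other cylinders do.

**THEOREM 3.2.** *In either case of Theorem 3.1, assume that all residuals from the least squares line of $E$ have norm at most $2c_0$. Let each $\gamma_i$ be uniform, with arbitrary dependence between them. Then the expected number of points of $E'$ that violate*
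$$\|\mathbf y-\overline{\mathbf C}(x)\|\le15\,\lambda_0^{-1/2}c_0\,\bar s(x)\tag{6}$$
*is at most $2C(\alpha+\eta)N$, for every $n$. The same bound holds deterministically when $\overline{\mathbf C}$ and $\bar s$ are averages over all $\gamma\in[0,1)$.*

### Sharpness

In the next two theorems $c_0$ and $n_0$ are arbitrary, $\lambda_0\le10^{-3}$, and $c>0$ is an absolute constant. They are proved in Appendices C and D.

**THEOREM 3.3.** *For all $\alpha$, $\delta$ and $n$, there are a depth $l_0$ and equispaced data with $D=1$ such that*
$$\mathbb E\,\Big|E_{\rm mid}\cap\bigcup_{i=1}^n\mathrm{Rej}_{\gamma_i}\Big|\ge c\min\{1,\ \alpha+\min(\alpha,\delta^2)\log n\}\,N .$$

Hence, for such $\lambda_0$, the bound (5), truncated at $N$, has the correct order throughout case (b), and in case (a) whenever $\delta^2\le\alpha$.

**THEOREM 3.4.** *Let $1\le\delta\le\infty$, and let $\alpha$ be smaller than a suitable absolute constant. For all $n$ and $K>0$, there are a depth $l_0$ and equispaced data with $D=2$ such that*
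$$\mathbb E\,\Big|E_{\rm mid}\cap\bigcup_{i=1}^n\mathrm{Rej}_{\gamma_i}\Big|\ge c\min\{1,n\alpha\}N .$$
*If $n\le1/\alpha$, then moreover*
$$\mathbb E\,\big|\{z\in E_{\rm mid}:\|\mathbf y-\overline{\mathbf C}(x)\|>Kc_0\bar s(x)\}\big|\ge n\alpha N/250 .\tag{7}$$
*All residuals of these data from their least squares line have norm at most $2c_0$.*

Equations (9) and (11) of LMM assert, without condition (3), that the count in (7) is below $\alpha N$ when $K=2$. With $n=\lfloor1/\alpha\rfloor$, it can instead be a fixed fraction of $N$, however small $\alpha$ is and however large $K$ is.

## 4. Discussion

Three questions remain open.

*The transition in $\delta$:* For equispaced designs, the worst-case growth in $n$ is logarithmic when $\delta\le\delta_*$ and linear when $\delta\ge1$. We do not know what happens in between. Our constants have not been optimized and are too large to guide tuning.

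*Irregular designs:* When $\delta^2$ is much larger than $\alpha$, we have not determined the exact order in case (a).

*Several explanatory variables:* The proof uses the order of the real line, both to compare neighboring intervals and in the final covering argument. An extension to dyadic cubes would need other arguments.

## A. Proof of Theorem 3.1

Fix an integer $H\ge8$ with $16/H^2\le\lambda_0/2$, and put
$$\Lambda_1=\frac4{\lambda_0},\qquad \Lambda=65H\Lambda_1^{65H},\qquad \theta=\frac{\lambda_0}{4(1+\Lambda)}<\frac1{64}.$$
Constants $C,C_1$ depend only on $\lambda_0$, and $\delta_*\le\sqrt\theta$ is taken sufficiently small in terms of $\lambda_0$.

We may assume that $\delta\le\delta_*$ and $\alpha<\theta/9$, since otherwise (5) is trivial for large $C$. If $Q$ is active, Chebyshev's inequality and (3) give
$$|R(Q)\setminus\mathrm{Cyl}(Q)|\le\delta^2|R(Q)|.\tag{8}$$
So we may also assume that $N\ge\delta^{-2}$, since otherwise no shift rejects anything.

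### A.1. Comparing lines from different grids

Suppose that the abscissae of $S\subseteq\mathrm{Str}(Q)$ have mean $\bar x$ and variance $v\ge\lambda\ell(Q)^2$, where $0<\lambda\le1$. The mean square on $S$ of an affine map $\mathbf g$ is $\|\mathbf g(\bar x)\|^2+v\|\mathbf g'\|^2$. Hence
$$\sup_Q\|\mathbf g\|\le2\lambda^{-1/2}\Big(\frac1{|S|}\sum_S\|\mathbf g(x)\|^2\Big)^{1/2}.\tag{9}$$

Call $Q$ *sound* if it is active and $|R(Q')|\ge(1-\theta)\mu(Q')$ for $Q'=Q$ and for all ancestors $Q'$ of $Q$.

**LEMMA A.1.** *Let $Q$ be sound.*

*(i) If $J$ is an interval of length at most $4\ell(Q)/H$, then $\mu(Q\setminus J)\ge\mu(Q)/\Lambda_1$.*

*(ii) Let $Q'$ be a sound interval of any shift, with $\ell(Q')\le8\ell(Q)$, $\mu(Q')\le\Lambda\mu(Q)$ and $\mu(Q\setminus Q')\le\theta\mu(Q)$. Then $\|\mathbf L_Q-\mathbf L_{Q'}\|\le c_0\ell(Q)/8$ on $Q$.*

*Proof.* (i) We may assume that $J$ meets $Q$. Bound the variance by the second moment about a point of $J\cap Q$, and use $|R(Q)|\ge\mu(Q)/2$. This gives $\lambda_0\le16/H^2+2\mu(Q\setminus J)/\mu(Q)$, as required.

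(ii) Let $S=R(Q)\cap R(Q')$. Then
$$|R(Q)\setminus S|\le\mu(Q\setminus Q')+\theta\mu(Q')\le\lambda_0\mu(Q)/4\le\lambda_0|R(Q)|/2 .$$
In particular, $|S|\ge\mu(Q)/4$. Taking second moments of $R(Q)$ about the mean of $S$ shows that $S$ has variance at least $\lambda_0\ell(Q)^2/2$. Since (3) fails at both intervals, the root mean square of $\mathbf L_Q-\mathbf L_{Q'}$ on $S$ is at most $(2+16\sqrt\Lambda)\delta_0\ell(Q)$. Now apply (9) and $\delta\le\delta_*$. ∎

### A.2. The estimate at one scale

Call $z$ *marked* if $z\in\mathrm{Str}(Q)\setminus\mathrm{Cyl}(Q)$ for some sound $Q$ of some shift. In case (b) we mark only points with $x\in[1/8,7/8]$. For each marked point, choose such a $Q$ of least level and call it the *witness* of the point. Let $U_k$, $k\ge0$, be the set of points whose witness has level $k$. Minimality of the level implies that
$$U_k\cap\mathrm{Str}(Q)\subseteq R(Q)\quad\text{for every sound $Q$ of level $k$, in any shift.}\tag{10}$$

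A *block* of level $k$ is an interval $T=[x_T,x_T+\ell_k/8)$ with $x_T\in(\ell_k/8)\mathbb Z$. Let $T^*$ be the union of $T$ and the 32 blocks on each side of it. Put
$$u(T)=|U_k\cap\mathrm{Str}(T)|,\qquad a(T)=u(T)/\mu(T^*).$$
The lemmas and sums below concern only blocks with $u(T)>0$.

**LEMMA A.2.** *We have $a(T)\le C_1\eta$.*

*Proof.* Write $\ell=\ell_k$. Divide the witnesses of the points of $U_k\cap\mathrm{Str}(T)$ into at most $2H$ groups, so that left endpoints within a group differ by at most $\ell/H$. By Lemma A.1(i), the values of $\mu$ in a group lie between their minimum $\mu_0$ and $\Lambda_1\mu_0$.

For $Q=[a,b)$, let $\varphi(Q)=\mu((-\infty,a))+\mu((-\infty,b))$. Within a group,
$$\mu(Q\triangle Q')=|\varphi(Q)-\varphi(Q')|\le2\Lambda_1\mu_0 .$$
Each group therefore splits into at most $2\Lambda_1/\theta+1$ classes in which $\mu(Q\triangle Q')\le\theta\mu_0$.

The leftmost and rightmost members of a class cover all its members. A point witnessed in the class thus lies over one of these two, say $Q$. By (10) and Lemma A.1(ii), it belongs to
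$$Z(Q)=\{z\in U_k\cap R(Q):\|\mathbf y-\mathbf L_Q(x)\|>7c_0\ell/8\}.$$
Chebyshev's inequality gives $|Z(Q)|\le2\delta^2\mu(Q)\le2\delta^2\mu(T^*)$. This settles case (a).

In case (b) it remains to show that $|Z(Q)|\le\alpha\mu(T^*)$. Let $z\in Z(Q)$. Then $N\ell+1\ge\mu(Q)\ge\delta^{-2}/2$, so $N\ell$ is large. Let $Q'$ be the child of $Q$ containing $x$. Since $x\in[1/8,7/8]$, the set $Q'\cap[0,1)$ has length at least $\ell/8$. By soundness and (8),
$$|R(Q')|\ge N\ell/8-1-(\theta+\delta^2)(N\ell+1)\ge N\ell/16\ge\mu(Q)/32 .$$
The abscissae of $R(Q')$ are distinct multiples of $1/N$, so their variance is at least an absolute constant times $\ell^2$.

The map $\mathbf L_{Q'}-\mathbf L_Q$ is the least squares fit to $\mathbf y-\mathbf L_Q(x)$ on $R(Q')$. Its root mean square there is therefore at most $\sqrt{32}\,\delta_0\ell$. By (9), its norm at $x$ is at most $c_0\ell/8$. It follows that $z\notin\mathrm{Cyl}(Q')$. Hence $Z(Q)\subseteq\mathrm{Out}(P_Q)\cup\mathrm{Out}(Q)$, and $|Z(Q)|\le F_Q\,\mu(P_Q)\le\alpha\mu(T^*)$. ∎

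### A.3. The cost of marked points to a random shift

For fixed $x\in\mathbb R$, the binary digits $\omega_1,\omega_2,\dots$ of the fractional part of $x+\gamma$ are independent fair bits. The left endpoint of $Q_j^\gamma(x)$, $j\ge0$, is
$$x-\sum_{i>j}\omega_i2^{-i}.\tag{11}$$
Fix an integer $M$ with $2^{-M}\le1/(80H)$, and put $p_0=2^{-M-2}$.

**LEMMA A.3.** *For each block $T$ of level $k\ge2$ there is an interval $T'\subseteq T^*$, with $\mu(T')\ge\mu(T^*)/(2\Lambda)$, that has the following property. For each $x$ within distance $\ell_k/(8H)$ of $T'$ there is an event $A_T$, determined by $\omega_{k-1},\dots,\omega_{k+M}$ and of probability at least $p_0$, on which*
$$Q_{k+3}^\gamma(x)\text{ is sound}\quad\Longrightarrow\quad f_{Q_{k-1}^\gamma(x)}+f_{Q_k^\gamma(x)}\ge a(T).$$

*Proof.* Write $\ell=\ell_k$ and $\tau=\ell/(8H)$. We will require an endpoint of $Q^\gamma_{k-2}(x)$ or $Q^\gamma_{k+3}(x)$ to lie in a subinterval of its range, of length at least $2\tau$. By (11), a suitable choice of the stated digits ensures this. That choice defines $A_T$.

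*Case 1: each of the 65 blocks in $T^*$ carries at least $\mu(T^*)/\Lambda$ points.* Take $T'=T$. Require the left endpoint of $Q^+=Q^\gamma_{k-2}(x)$ to lie in $[x_T-9\ell/4,\ x_T-17\ell/8]$. Then $Q^+\subseteq T^*$, and $Q^+$ contains every interval of length $\ell$ that meets $T$. Also, $Q^-=Q^\gamma_{k+1}(x)$ starts at the midpoint of $Q^+$ and contains $T$.

Suppose that $Q_{k+3}^\gamma(x)$ is sound, so that its ancestors are sound too. Let $z=(x_z,\mathbf y)\in U_k\cap\mathrm{Str}(T)$ have witness $W$. Both $W$ and $Q^-$ contain a block and lie in $Q^+$. Lemma A.1(ii) therefore applies to the pairs $(W,Q^+)$ and $(Q^-,Q^+)$, and gives
$$\|\mathbf y-\mathbf L_{Q^-}(x_z)\|>c_0\ell\,(1-1/8-1/16)>c_0\ell(Q^-).$$
By (10), $z\in\mathrm{Cyl}(Q^\gamma_{k-1}(x))$. So $z$ lies in $\mathrm{Out}(Q^\gamma_{k-1}(x))\cup\mathrm{Out}(Q^\gamma_k(x))$. Both intervals are contained in $T^*$, which proves the claim.

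*Case 2: some block $T_0\subseteq T^*$ has $\mu(T_0)<\mu(T^*)/\Lambda$.* Cut $T^*$ into $65H$ pieces of length $\tau$. The heaviest piece carries at least $\Lambda_1^{65H}\mu(T^*)/\Lambda$ points, so it is outside $T_0$. By symmetry, assume that it lies to the left of $T_0$.

Number the pieces from right to left, starting at the right end of $T_0$ and ending at the heaviest piece. Let $S_i$ be the number of points over the first $i$ pieces. Since $S_H<\mu(T^*)/\Lambda$, some $i>H$ satisfies $S_i>\Lambda_1S_{i-1}$. Take the largest such $i$, and let $T'$ be the $i$th piece. Maximality gives $S_i\ge\mu(T^*)/\Lambda$, and $\mu(T')\ge S_i/2$.

Require the left endpoint of $Q=Q^\gamma_{k+3}(x)$ to lie between $\tau$ and $3\tau$ to the left of $T'$. Since $\ell(Q)=H\tau$, we have $T'\subseteq Q$. Let $J$ be the part of $Q$ up to the right end of $T'$. Its length is at most $4\ell(Q)/H$, and $Q\setminus J$ is covered by the first $i-1$ pieces. Hence
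$$\mu(Q\setminus J)/\mu(Q)\le S_{i-1}/S_i<1/\Lambda_1 .$$
By Lemma A.1(i), $Q$ is not sound, and the implication holds vacuously. ∎

### A.4. Summation over scales

For a block $T$ of level $k$, say that $\gamma$ *reaches* $T$ if it has a sound interval of level $k$ that meets $T^*$. Let $q(T)$ be the probability of this event.

**LEMMA A.4.** *For $0<t\le1$,*
$$\sum_{T:\,q(T)\ge t}u(T)\le C\big(\alpha+\eta\log(e/t)\big)N .$$

*Proof.* Levels $0$ and $1$ contribute at most $C\eta N$ by Lemma A.2. At the other levels, $u(T)\le2\Lambda a(T)\mu(T')$. So it suffices to fix $x$ and prove that
$$\sum_{T\in\mathcal T}a(T)\le C\big(\alpha+\eta\log(e/t)\big),\tag{12}$$
where $\mathcal T$ consists of the blocks of level at least $2$ with $q(T)\ge t$ and $x\in T'$. There are at most 65 such blocks at each level.

Let $k^*$ be the largest level in $\mathcal T$, and take a block of $\mathcal T$ at that level. An interval by which a shift reaches this block contains a multiple of $\ell_{k^*}$ within distance $10\ell_{k^*}$ of $x$. One of these multiples, $x'$, therefore satisfies
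$$\mathbb P\big(Q^\gamma_{k^*}(x')\text{ is sound}\big)\ge t/21 .$$

The levels $k>k^*-M$ contribute at most $C\eta$ to (12). At the remaining levels $|x-x'|\le\ell_k/(8H)$, so Lemma A.3 applies at $x'$. Divide the blocks of these levels into $130M$ families, so that the levels within each family differ by at least $2M$.

In one family, the events $A_T$ are independent. If $Q^\gamma_{k^*}(x')$ is sound, then $\sum a(T)\mathbf 1_{A_T}\le\alpha$ by Lemma A.3 and (1). Put $\eta_1=C_1\eta$, so that $a(T)\le\eta_1$. The exponential Markov inequality gives
$$\frac t{21}\le e^{\alpha/\eta_1}\prod_T\mathbb E\,e^{-a(T)\mathbf 1_{A_T}/\eta_1}\le\exp\Big(\frac\alpha{\eta_1}-\frac{p_0}{2\eta_1}\sum_Ta(T)\Big).$$
Each family thus contributes at most $(2/p_0)(\alpha+\eta_1\log(21/t))$, which proves (12). ∎

### A.5. Proof of equation (5)

Let $Y$ be the union of the sets $U_k\cap\mathrm{Str}(T)$ over all blocks $T$, of all levels $k$, that are reached by some $\gamma_i$. By Lemma A.4,
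$$\mathbb E|Y|=\int_0^1n(1-t)^{n-1}\sum_{q(T)\ge t}u(T)\,dt\le C\big(\alpha+\eta(1+\log n)\big)N,\tag{13}$$
because $\int_0^1n(1-t)^{n-1}\log(1/t)\,dt=\sum_{j\le n}1/j$.

Let $z\in E'\cap X_\gamma$, where $\gamma$ is one of the $\gamma_i$, and take $k$ and $\gamma'$ from the definition of $X_\gamma$. If $Q_k^\gamma(x)$ and $Q_k^{\gamma'}(x)$ are both sound, then $z$ is marked at a level at most $k$, and $\gamma$ reaches its block. Hence $z\in Y$.

Otherwise, let $j\le k$ be the least level at which one of $Q_j^\gamma(x)$ and $Q_j^{\gamma'}(x)$ is not sound, and call that interval $I$. It is active and its parent is sound. So more than $\theta\mu(I)$ points of $\mathrm{Str}(I)$ lie outside $\mathrm{Cyl}(P_I)$. In case (b), equation (4) gives $\mu(I)<\alpha N/\theta<N/9$, and hence $I\subseteq[1/8,7/8]$.

In both cases, each of these points is marked at some level $m<j$, and its abscissa is within $\ell_j$ of $x$. The sound interval $Q^\gamma_m(x)$ shows that $\gamma$ reaches its block. Thus $x$ lies in an interval $I$ with
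$$|Y\cap\mathrm{Str}(I)|>\theta\mu(I).$$

A finite family of intervals has a subfamily with the same union in which no point is covered more than twice. Consequently $|E'\cap\bigcup_iX_{\gamma_i}|\le(1+2/\theta)|Y|$, and (13) completes the proof. ∎

## B. Proof of Theorem 3.2

We first show that if $z\notin X_\gamma$, then for every shift $\gamma'$,
$$\|\mathbf y-\widetilde{\mathbf C}_{\gamma'}(x)\|\le5\lambda_0^{-1/2}c_0\big(s_\gamma(x)+s_{\gamma'}(x)\big).\tag{14}$$
Let $P$ be the interval of $\gamma'$ that contains $x$ and has length $\min\{2,\,2\max(s_\gamma(x),s_{\gamma'}(x))\}$. Either $P$ is the root, or both shifts are active over $x$ at its level. In both cases $z\in\mathrm{Cyl}(P)$, and every point of $\mathrm{Cyl}(P)$ is within $c_0\ell(P)$ of $\mathbf L_P$.

Now $\widetilde{\mathbf C}_{\gamma'}(x)=\mathbf L_Q(x)$ for some $Q\subseteq P$. If $Q\ne P$, then $R(Q)\subseteq\mathrm{Cyl}(P)$ and $\sigma_X^2(Q)\ge\lambda_0\ell(Q)^2$. The map $\mathbf L_Q-\mathbf L_P$ is a least squares fit to vectors of norm at most $c_0\ell(P)$. By (9), its norm at $x$ is at most $2\lambda_0^{-1/2}c_0\ell(P)$. Since $\lambda_0\le1/4$, this proves (14).

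Suppose that $z\in X_{\gamma_i}$ for at most half of the indices $i$. Fewer than half of the indices satisfy $s_{\gamma_i}(x)>2\bar s(x)$. So some $\gamma=\gamma_i$ has both $z\notin X_\gamma$ and $s_\gamma(x)\le2\bar s(x)$. Averaging (14) over $\gamma'=\gamma_1,\dots,\gamma_n$ gives (6).

By Markov's inequality, the expected number of remaining points of $E'$ is at most $2\,\mathbb E|E'\cap X_{\gamma_1}|$. Apply Theorem 3.1 with $n=1$. For the average over all shifts, replace proportions of indices by Lebesgue measure. ∎

## C. Proof of Theorem 3.3

Put $\eta=\min(\alpha,\delta^2)$. Choose the integer $r\ge7$ with $\eta/200<2^{-r}\le\eta/100$, and let
$$m=\big\lfloor\min\{1/\eta,\ \max(\alpha/\eta,\ 1+\tfrac16\log n)\}\big\rfloor,\qquad b_j=2^{-jr}.$$
Let $B_j(x)\in\{0,\dots,2^r-1\}$ be the integer formed by the binary digits of $x$ in positions $jr+1,\dots,(j+1)r$. The set $S_j=\{B_j=0\}$ consists of intervals of length $b_{j+1}$, repeated with period $b_j$.

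Say that $x$ has *type* $j$ if $j$ is the least index in $\{1,\dots,m\}$ with $x\in S_j$. At an abscissa $\nu/N$ of type $j$, put $y=(-1)^\nu\,3c_0b_j/16$. At all other abscissae put $y=0$. Take $l_0>mr+3$.

We fix the shifts and let $N\to\infty$. By Fatou's lemma, it suffices to bound the expected limiting fraction of rejected points. Because the signs alternate, induction on the level shows that every line fitted to a nonempty sample tends to zero. A point of type $j$ therefore belongs to the cylinders over intervals of length at least $b_j/4$, and to no others. For $Q\subseteq[0,1)$, the limit of $f_Q$ vanishes unless $\ell(Q)=b_i/4$ and $Q$ meets $S_i$ for some $i$. In that case it is at most $4\cdot2^{-r}$.

Call $x$ of type $j$ *admissible* if $x\in[1/4,3/4)$ and $2\le B_i(x)\le2^r-2$ for all $i<j$. For each $j\le m$, these points have measure
$$2^{-r-1}(1-3\cdot2^{-r})^{j-1}\ge\eta/500 .$$
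For $i<j$ they satisfy
$$\mathrm{dist}(x,S_i)\ge d_ib_i,\qquad d_i=2^{-r}\min(B_i-1,\ 2^r-1-B_i)\ge2^{-r}.$$

Fix an admissible $x$ of type $j$, and an interval $Q\ni x$ of length $b\ge b_j/8$. Points of type $i$ over $Q$ can be missing from $R(Q)$ only if $b_{i+1}<b\le b_i/16$. So at most one component of one set $S_i$ is missing, and it is separated from $x$ by at least its own length. Allowing also for the ends of $[0,1)$ at the top levels, we see that $R(Q)$ occupies a set of measure at least $b/4$. In the limit, then, $\sigma_X^2(Q)\ge b^2/192$.

If $b_i\le8b$, then $S_i\cap Q$ has measure at most $9b\,2^{-r}$. Therefore, in the limit,
$$\sigma_{\mathbf Y|X}^2(Q)\le36\cdot2^{-r}\sum_{b_i\le8b}(3c_0b_i/16)^2\le82\cdot2^{-r}c_0^2b^2<\delta_0^2b^2 .$$
Thus only condition (1) can prevent the rejection of the point over $x$.

If $m\le\alpha/\eta$, then $F_Q\le4m2^{-r}<\alpha$, and every shift rejects the point.

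Otherwise $m\le1+\frac16\log n$. The point is rejected provided that $Q^\gamma_{ir+2}(x)$ misses $S_i$ for every $i<j$. Only the nearer of the two adjacent components of $S_i$ can meet this interval. By (11), it is missed when the $\lceil\log_2(1/d_i)\rceil\le r$ digits of $x+\gamma$ after position $ir+2$ are all $0$ (for a component on the left) or all $1$ (for one on the right). These ranges of digits are disjoint, so the probability of rejection is at least $\prod_{i<j}(d_i/2)$.

Among admissible points of type $j$, each $B_i$ with $i<j$ is uniform on $\{2,\dots,2^r-2\}$. The mean of $\log(2/d_i)$ is therefore at most
$$\frac{2^{r+1}}{2^r-3}\int_0^{1/2}\log(2/s)\,ds<3 .$$
By Markov's inequality, at least half of these points are rejected with probability at least $e^{-6(m-1)}\ge1/n$. Each such point is rejected by one of the $n$ shifts with probability at least $1/2$.

In both cases the expected limiting fraction is at least $m\eta/2000$. The choice of $m$ gives the theorem. ∎

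## D. Proof of Theorem 3.4

The idea is that the residuals of a helix from a least squares line are largest at the ends of a period. Each grid therefore trims next to its own endpoints. A second, much lighter helix then leads that grid to a wrong curve there.

Identify $\mathbb R^2$ with $\mathbb C$. Put $\ell=1/8$ and $h(x)=\varrho e^{2\pi ix/\ell}$. Choose a dyadic length $w$ with $\alpha/6<w/\ell\le\alpha/3$. The radius $\varrho$ is fixed below, and $\varepsilon$ is defined by $\varepsilon\varrho=3c_0w/2$. Let $1/\beta$ be a large integer. Every $(1/\beta)$th data point lies on the *inner* helix $(1-\varepsilon)h$, and all others lie on the *outer* helix $h$.

We take $\alpha$ small, then $\beta$ small, then $l_0$ large, and finally let $N\to\infty$. The notation $o(\cdot)$ refers to $\alpha\to0$. For fixed shifts, the relevant sums converge to integrals and the stopping inequalities below are strict. By Fatou's lemma, we may again work with the limit in $N$.

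### D.1. Residuals of a helix

On an interval of length $\omega\ell/\pi$, use the affine coordinate $v\in[-1,1]$. The residual of $h$ from its least squares line is, up to a rotation, $\varrho\,e_\omega(v)$, where
$$e_\omega(v)=\cos\omega v-\frac{\sin\omega}\omega+i\Big(\sin\omega v-\frac{3v(\sin\omega-\omega\cos\omega)}{\omega^2}\Big).$$
The least squares projection has kernel $(1+3vv')/2$, and hence norm $5/3$ on $L^\infty$. We use three facts.

First,
$$|e_\pi(v)|^2=1-(6v/\pi)\sin\pi v+9v^2/\pi^2 .$$
This is maximal only at $v=\pm1$, where it equals $\kappa^2=1+9/\pi^2$, with $\kappa=1.382\ldots$ At distance $d$ from the nearer endpoint it equals $\kappa^2-\xi d/\ell+O(d^2/\ell^2)$, where $\xi=12+36/\pi^2=15.64\ldots$

Second, the real and imaginary parts of $e_{\pi/2}$ are bounded in modulus by $2/\pi$ and $12/\pi^2-1$. Hence $\sup|e_{\pi/2}|<0.68<\kappa/2$.

Third, for $\omega\le\pi/4$ these parts are bounded by $\omega^2/3$ and $(8/3)\omega^3/6$. Hence $\sup|e_\omega|\le\omega^2/2$.

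We now define $\varrho$ by $\varrho\,|e_\pi(1-2.2w/\ell)|=c_0\ell$, so that $c_0\ell=(\kappa+o(1))\varrho$.

### D.2. The run on one grid

Let $d=d_\gamma(x)$ be the distance from $x$ to the nearest endpoint of an interval of length $\ell$ in the grid. We follow the cylinders over intervals of decreasing length $b$. For $b\le\ell$, we consider only descendants of those intervals of length $2\ell$ that meet $[1/4,3/4]$. These lie within $[0,1]$.

*Lengths $b\ge2\ell$.* All residuals are at most $8\varrho/3<2c_0\ell$, so nothing is removed. This also proves the last assertion of the theorem.

*Length $b=\ell$.* As $\beta\to0$, the outer helix is removed exactly where $d<1.1w$. For $d=O(w)$, the squared residual of the inner helix is
$$\varrho^2|e_\pi(v)-\varepsilon e^{i\pi v}|^2=\varrho^2\big(\kappa^2-\xi d/\ell-2\varepsilon+o(w/\ell)\big),$$
and it decreases with $d$ near the endpoints. So the inner helix is removed where $d<(1.1-3\kappa/\xi+o(1))w$. Since $1.1-3\kappa/\xi<0.84$, it survives wherever $d\ge7w/8$.

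*Lengths $2w\le b\le\ell/2$.* The surviving outer points fill a subinterval, and they determine the line as $\beta\to0$. For $b=\ell/2$, the second fact shows that both helices are kept. For $2w\le b\le\ell/4$, the third fact bounds the ratio of any residual to $c_0b$ by
$$3.6\,b/\ell+1.5\,w/b .$$
This expression is convex in $b$ and less than $1$ at both ends of the range. Nothing is removed.

*Length $b=w$.* Over an interval on which $d\ge w$, the line is within $o(c_0w)$ of the outer helix. The outer survivors are kept and the inner helix is removed. An interval on which $d\le w$ has only inner survivors, and they are kept.

*Lengths $b<w$.* At most one helix remains over each interval, and nothing more is removed.

Along every chain over $[1/4,3/4]$ we therefore have $F_Q\le(2.2+o(1))w/\ell+\beta<\alpha$. Condition (3) never holds when $\delta\ge1$. Indeed, $\sigma_{\mathbf Y|X}\le\varrho<c_0\ell$ at length $\ell$, and $\sigma_{\mathbf Y|X}^2\le(o(1)+4\beta)c_0^2w^2$ at length $w$. At all other lengths every residual is less than $c_0b$.

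It remains to check (2). It fails at all lengths $b\ge\ell$, where the data fill at least a quarter of the interval. Suppose that $d_\gamma(x)>2w$ or $7w/8<d_\gamma(x)<w$. Then, in every interval containing $x$, the helix that determines the line fills at least an eighth of the interval. Since $1/768>\lambda_0$, condition (2) fails along the whole chain.

For such $x$ the algorithm thus reaches the finest scale $s=2^{-l_0}$. The value $\widetilde{\mathbf C}_\gamma(x)$ is within $2c_0s$ of $h(x)$ if $d_\gamma(x)>2w$. It is within $2c_0s$ of $(1-\varepsilon)h(x)$ if $7w/8<d_\gamma(x)<w$.

### D.3. Combining the grids

Consider an outer point with $x\in[1/4,3/4]$. The variable $d_\gamma(x)$ is uniform on $[0,\ell/2]$. The point is rejected when $d_\gamma(x)<w$, which has probability at least $\alpha/3$. This gives the first bound of the theorem.

Now let $n\le1/\alpha$. Consider the event that one shift has $7w/8<d<w$ and all the others have $d>2w$. For small $\alpha$, its probability is
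$$n\,\frac w{4\ell}\Big(1-\frac{4w}\ell\Big)^{n-1}\ge\frac{n\alpha}{24}\Big(1-\frac{4\alpha}3\Big)^{1/\alpha}\ge\frac{n\alpha}{96}.$$
On this event $\bar s(x)=s$, whereas
$$\|\mathbf y-\overline{\mathbf C}(x)\|\ge\frac{3c_0w}{2n}-2c_0s>Kc_0s$$
once $l_0$ is large. The outer points of $E_{\rm mid}$ form a limiting fraction $(1-\beta)/2$ of the data, and (7) follows. ∎

## References

Bishop, C. J. and P. W. Jones (1994). Harmonic measure, $L^2$ estimates and the Schwarzian derivative. *J. Anal. Math. 62*, 77–113.

Coifman, R. R. and D. L. Donoho (1995). Translation-invariant de-noising. In A. Antoniadis and G. Oppenheim (Eds.), *Wavelets and Statistics*, pp. 125–150. New York: Springer.

Garnett, J. B. and P. W. Jones (1982). BMO from dyadic BMO. *Pacific J. Math. 99*(2), 351–371.

Gasparin, M. and A. Ramdas (2024). Merging uncertainty sets via majority vote. arXiv:2401.09379.

Lerman, G., J. McQuown, A. Blais, B. D. Dynlacht, G. Chen, and B. Mishra (2007). Functional genomics via multiscale analysis: application to gene expression and ChIP-on-chip data. *Bioinformatics 23*(3), 314–320.

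Lerman, G., J. McQuown, and B. Mishra (n.d.). Multiscale robust regression, multiscale influence analysis and application to edge detection. Preprint, www-users.cse.umn.edu/~lerman/reports/msc_theory.pdf.

Nazarov, F., S. Treil, and A. Volberg (2003). The $Tb$-theorem on non-homogeneous spaces. *Acta Math. 190*(2), 151–239.

Pipher, J., L. Ward, and X. Xiao (2011). Geometric-arithmetic averaging of dyadic weights. *Rev. Mat. Iberoam. 27*(3), 953–976.

Rüger, B. (1978). Das maximale Signifikanzniveau des Tests: "Lehne $H_0$ ab, wenn $k$ unter $n$ gegebenen Tests zur Ablehnung führen". *Metrika 25*, 171–178.
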